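# A Restarted Conjugate Gradient Method with Polylogarithmic Dependence on the Condition Number for Self-Concordant Functions in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—On a strictly convex quadratic, the conjugate gradient method ends within $n$ steps however badly the variables are scaled. This article proves a global counterpart for nonquadratic functions. We assume that the initial level set is compact and convex, and that the objective is self-concordant there, with positive definite Hessians of condition number at most $\kappa$. In fixed dimension, a restarted conjugate gradient method then needs a number of iterations that is polynomial in $\log\kappa$ and nearly linear in the normalized initial gap and in the number of digits required. The method uses no problem constants. Under the exact line search it is the Fletcher–Reeves method. The result also holds under the strong Wolfe line search, with $\sigma$ of order $m^{-3}$ in a cycle of $m$ steps. The dimension can be replaced by the number of scales in the Hessian spectrum. Conversely, under the exact line search in three variables, every fixed restart period $m\ge3$ can require a power of $\kappa$ iterations, and every schedule with cycles of at least three steps can require order $\log\kappa/\log\log\kappa$.**

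***Index Terms*—Conjugate gradient method, restart, self-concordant function, condition number, iteration complexity, exact line search, strong Wolfe line search.**

## I. Introduction

Optimization models in science and engineering often mix variables of very different scales. Newton's method is unaffected by this, but it needs second derivatives and a linear solve at each step. Conjugate gradient methods keep only a few vectors, so it is important to know how much bad scaling costs them.

We study the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ has a continuous gradient $g$. Writing $g_k=g(x_k)$, a conjugate gradient method computes

$$x_{k+1}=x_k+\alpha_kd_k,\tag{2}$$

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{3}$$

A *restart* sets $d_k=-g_k$, and the steps between two restarts form a *cycle*. The step length comes from the exact line search

$$f(x_k+\alpha_kd_k)=\min_{\alpha\ge0}f(x_k+\alpha d_k),\tag{4}$$

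or from the strong Wolfe line search with $0<\delta<\sigma<1$,

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\tag{5}$$

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k.\tag{6}$$

Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Well-known coefficients include

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\quad
\beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}},\quad
\beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\quad
\beta_k^{RMIL}=\frac{g_k^Ty_{k-1}}{\|d_{k-1}\|^2}.\tag{7}$$

They are due to Fletcher and Reeves [1], Dai and Yuan [2], Polak and Ribière [3], and Rivaie et al. [4]. The usual analysis of a coefficient establishes the sufficient descent condition

$$g_k^Td_k\le-c\|g_k\|^2\quad\text{for a constant }c>0,\tag{8}$$

and global convergence in the sense that $\liminf_k\|g_k\|=0$.

Malik et al. [5] study these two properties for the MMSIS coefficient, which combines the RMIL denominator with a restart test. Their Table III shows how little the two properties say about speed. On the quadratic POWER function in ten variables, FR takes 10 iterations and MMSIS takes 97. On the convex Raydan 1 function in ten variables, from a distant start, FR takes 2670 and MMSIS takes 34. Moreover, many of their large problems consist of identical copies of a problem in two or four variables, so the difficulty comes from scaling and nonlinearity. This raises a question: can restarts carry the scale independence of FR from quadratic to nonquadratic functions?

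Cohen [6] proved $n$-step quadratic convergence of restarted methods, but only near the solution and with constants that depend on the conditioning. Das Gupta et al. [7] computed smooth strongly convex functions on which, over a few iterations, FR and PRP do no better than steepest descent. Karimi and Vavasis [8] obtained a square-root dependence on the condition number by inserting accelerated gradient steps. To our knowledge, all published global bounds for nonlinear conjugate gradient methods grow at least like a power of the condition number.

Kelner et al. [9] obtained a polylogarithmic dependence with a different, recursive gradient method. It requires $f$ to be a sum of a few well-conditioned functions on fixed orthogonal subspaces, and it uses information about their scales. They also point out the lack of a comparable theory for nonlinear conjugate gradient methods.

We work with the class on which Newton's method has a scale-independent theory [10]. Let $H=\nabla^2f$. The function $f$ is *self-concordant* with constant $M$ if

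$$|\nabla^3f(x)[h,h,h]|\le2M\,(h^TH(x)h)^{3/2}\quad\text{for all }h.\tag{9}$$

The normalized gap $\Delta=M^2(f(x_0)-f^*)$, where $f^*=\min f$, is unchanged by linear changes of variables. The damped Newton method reaches its region of quadratic convergence in $O(1+\Delta)$ steps.

Suppose that the initial level set is compact and convex, that (9) holds on it, and that the Hessians there are positive definite with condition number at most $\kappa$. We prove that a restarted method of the form (2)–(3) reduces $f-f^*$ by a factor $\varepsilon$ in $O(N\log N)$ iterations, where

$$N=C_n\left[(1+\Delta)\ln^{6n}(4\kappa)+\ln^{n-1}(4\kappa)\ln(1/\varepsilon)\right].\tag{10}$$

The eigenvectors of the Hessian may rotate from point to point. The result concerns the iteration (2)–(3) itself. Methods that store a matrix, such as the ellipsoid method, were already known to have logarithmic dependence on $\kappa$.

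The proof compares one cycle with linear conjugate gradients in a larger space. This idea comes from the rounding error analysis of Greenbaum [11] and Paige [12], and our construction is a continuous-time version of the dilation used by Chen [13]. Those works measure errors against the largest eigenvalue. We need errors relative to each eigenvalue, and we must allow inexact line searches.

Section II gives the method. Section III proves the upper bounds, Section IV proves the lower bounds, and Section V concludes.

## II. The Coefficient and the Restart Rule

We use the coefficient

$$\beta_k=\frac{\|g_k\|^2}{2d_{k-1}^Ty_{k-1}-\|g_{k-1}\|^2}.\tag{11}$$

This is the member $\lambda=-1$ of the Dai–Yuan class, whose denominator is $\lambda\|g_{k-1}\|^2+(1-\lambda)d_{k-1}^Ty_{k-1}$; see [14] and the survey [15]. Under the exact line search it equals $\beta_k^{FR}$ and $\beta_k^{DY}$. We choose it because identity (18) below then holds for inexact steps too.

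The best cycle length depends on $f$. Following the universal restart idea of Luby et al. [16], cycle $j$ has length

$$m_j=4\times(\text{the largest power of }2\text{ dividing }j),\tag{12}$$

which gives $4,8,4,16,4,8,4,32,\dots$ In a cycle of length $m$, the Wolfe parameters are

$$\sigma=10^{-4}m^{-3},\qquad\delta=\sigma/2.\tag{13}$$

**Algorithm 1.**

Step 1. *Choose $x_0$ and one of the two line searches. Set $k=0$ and $j=1$.*

Step 2. *Begin cycle $j$: set $m=m_j$ and $d_k=-g_k$, and take $\sigma,\delta$ from (13).*

Step 3. *If $g_k=0$, stop. Otherwise find $\alpha_k$ by (4) or by (5)–(6), compute $x_{k+1}$ by (2), and increase $k$ by one.*

Step 4. *If the cycle has taken $m$ steps, increase $j$ by one and return to Step 2.*

Step 5. *Compute $\beta_k$ by (11) and $d_k$ by (3), and return to Step 3.*

## III. Convergence Analysis

When we discuss a single cycle, we number its points $x_0,\dots,x_m$. For the analysis, $d_m$ is defined by (3) and (11). Put

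$$\pi_k=-2g_k^Td_k-\|g_k\|^2,\qquad\theta_0=0,\qquad\theta_k=\frac{g_k^Td_{k-1}}{\pi_{k-1}}.\tag{14}$$

The following identities are used throughout. The exact line search corresponds to $\sigma=0$.

**Lemma 1.** *Suppose that the steps of a cycle satisfy (6) with $0\le\sigma<1/3$. As long as the gradients are nonzero, $\pi_k>0$, $|\theta_k|\le\sigma/(1-\sigma)$, and*

$$\|g_k\|^2=(1+2\theta_k)\pi_k,\qquad u_k:=\frac{d_k}{\pi_k}=-\sum_{j=0}^k\frac{g_j}{\pi_j}.\tag{15}$$

*Proof:* The case $k=0$ follows from $\pi_0=\|g_0\|^2$. Assume the claims for $k-1$. Then $-g_{k-1}^Td_{k-1}=(1+\theta_{k-1})\pi_{k-1}$, so (6) gives

$$|\theta_k|\le\sigma(1+\theta_{k-1})\le\frac{\sigma}{1-\sigma}<\frac12 .$$

The denominator of (11) equals $(1+2\theta_k)\pi_{k-1}>0$. Hence $\|g_k\|^2=\beta_k(1+2\theta_k)\pi_{k-1}$. By (3),

$$\pi_k=\|g_k\|^2-2\beta_k\theta_k\pi_{k-1}=\beta_k\pi_{k-1}>0.$$

This proves the first identity. Dividing (3) by $\pi_k$ proves the second. ■

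### A. Sufficient Descent and Global Convergence

These two properties are known for the Dai–Yuan class [14], [15]. We record them for Algorithm 1. They do not need convexity.

**Theorem 1.** *Under either line search, Algorithm 1 satisfies (8) with $c=1/2$.*

*Proof:* By (14), $-g_k^Td_k=(\pi_k+\|g_k\|^2)/2$, and $\pi_k>0$. ■

Let $\Omega=\{x:f(x)\le f(x_0)\}$ be the level set of the starting point of the algorithm.

**Assumption 1.** *The set $\Omega$ is compact, and $g$ is Lipschitz on $\Omega$ with constant $L_g$.*

**Theorem 2.** *Under Assumption 1 and either line search, Algorithm 1 stops at a stationary point or satisfies $\liminf_k\|g_k\|=0$.*

*Proof:* Every odd-numbered cycle begins with a steepest descent step, and these cycles share the same $\sigma$ and $\delta$. For such a step, (6) gives $\alpha_k\ge(1-\sigma)/L_g$. By (5), $f$ decreases by at least $\delta(1-\sigma)\|g_k\|^2/L_g$. The exact line search decreases $f$ at least as much. Since $f$ is bounded below, these gradients tend to zero. ■

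### B. Analysis of One Cycle

For a positive definite matrix $G$ with eigenvalues $\lambda_i$, write $\|v\|_G=(v^TGv)^{1/2}$ and

$$\Sigma_\eta(G)=\bigcup_i\,[(1-\eta)\lambda_i,(1+\eta)\lambda_i].$$

The hypothesis of the next lemma does not involve the condition number of $G$.

**Lemma 2.** *Let $0<\eta\le1/3$ and $\gamma=\eta/(2000m^2)$. Suppose that a cycle of length $m$ has nonzero gradients, that $|\theta_k|\le\gamma$ for $k\le m$, and that*

$$\|y_k-Gs_k\|_{G^{-1}}\le\gamma\|s_k\|_G\qquad(0\le k<m).\tag{16}$$

*Then every polynomial $p$ of degree at most $m$ with $p(0)=1$ satisfies*

$$\min_{k\le m}\|g_k\|\le2\sqrt m\,\|g_0\|\max_{\lambda\in\Sigma_\eta(G)}|p(\lambda)|.\tag{17}$$

*Proof:* **Part 1: exact identities.** Put $t_k=\alpha_k\pi_k$, so that $s_k=t_ku_k$. Let $Z$ have the columns $g_k/\sqrt{\pi_k}$ for $0\le k\le m$. Let $S$ and $Y$ have the columns $s_k/\sqrt{t_k}$ and $y_k/\sqrt{t_k}$ for $0\le k<m$. With $e_0,\dots,e_m$ the standard basis of $\mathbb R^{m+1}$, define $(m+1)\times m$ matrices $B$ and $C$ by their columns

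$$B_k=\frac{\sqrt{\pi_{k+1}}\,e_{k+1}-\sqrt{\pi_k}\,e_k}{\sqrt{t_k}},\qquad C_k=-\sqrt{t_k}\sum_{j\le k}\frac{e_j}{\sqrt{\pi_j}}.$$

Then $Y=ZB$, $S=ZC$ and $B^TC=I$.

Let $R$ be the upper triangular matrix with $R+R^T=Z^TZ$. By (15), $R_{kk}=\frac12+\theta_k$. Let $\zeta$ have the entries $\zeta_k=\pi_k^{-1/2}$. Since $\sum_{j<k}g_j^Tg_k/\pi_j=-\theta_k$, the $k$-th entry of $\zeta^TR$ is $\zeta_k(-\theta_k+\frac12+\theta_k)$. Thus

$$\zeta^TR=\tfrac12\zeta^T.\tag{18}$$

Let $E_k=\operatorname{span}(e_0,\dots,e_k)$. The columns $C_0,\dots,C_k$ span $E_k$, and the columns $B_0,\dots,B_k$ span $E_{k+1}\cap\zeta^\perp$. By triangularity and (18), all these spaces are invariant under $R$. Hence

$$RC=CR_1,\qquad RB=BR_2$$

for upper triangular $m\times m$ matrices $R_1$ and $R_2$. Comparing the last nonzero coordinates of each column shows that their diagonal entries are $\frac12+\theta_k$ and $\frac12+\theta_{k+1}$. Moreover,

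$$Y^TS=B^T(R+R^T)C=R_1+R_2^T.\tag{19}$$

**Part 2: estimates for $R_1$ and $R_2$.** Let $Q=G^{1/2}S$ and $Q'=G^{-1/2}Y$, with columns $q_k$ and $q_k'$. By (16), $\|q_k'-q_k\|\le\gamma\|q_k\|$. By (19), $|q_k^Tq_k'-1|\le2\gamma$. Therefore $|\|q_k\|^2-1|\le4\gamma$.

Let $R_0$ be upper triangular with $R_0+R_0^T=Q^TQ$. Since $Y^TS=Q'^TQ$, equation (19) and the diagonal entries above show that every entry of $R_i-R_0$ has modulus at most $3\gamma$. So

$$\|R_i-R_0\|\le3m\gamma\qquad(i=1,2).\tag{20}$$

As $R_0+R_0^T\succeq0$, it follows that $\|e^{-\tau R_i}\|\le e^{3m\gamma\tau}\le2$ for $0\le\tau\le16m$.

The entries of $R_i$ have modulus at most 2, and its diagonal entries are at least $3/8$. Let $\Lambda=\operatorname{diag}(17^{-k})$. The strictly upper triangular part of $\Lambda^{-1}R_i\Lambda$ has norm at most $2\sum_{j\ge1}17^{-j}=1/8$. Hence $\|e^{-\tau R_i}\|\le17^me^{-\tau/4}$, which is at most $1/2$ at $\tau=16m$. The two bounds give $\|e^{-\tau R_i}\|\le2\cdot2^{-\lfloor\tau/(16m)\rfloor}$, and so

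$$\int_0^\infty\|e^{-\tau R_i}\|\,d\tau\le64m,\qquad\int_0^\infty\|e^{-\tau R_i}\|^2d\tau\le100m.\tag{21}$$

**Part 3: the dilation.** Let $\mathcal H=L^2((0,\infty);\mathbb R^n)$, on which $G$ acts pointwise. Define maps into $\mathcal H$ by

$$(\hat Zv)(\tau)=Ze^{-\tau R}v,\qquad(\hat Qv)(\tau)=Qe^{-\tau R_0}v.$$

We have $\|Ze^{-\tau R}v\|^2=-\frac{d}{d\tau}\|e^{-\tau R}v\|^2$, and the eigenvalues of $R$ are positive. So $\hat Z$ is an isometry, and likewise $\hat Q$.

Put $P=G^{1/2}\hat ZC$ and $P'=G^{-1/2}\hat ZB$. Then $P'^*P=B^TC=I$, and

$$(Pv)(\tau)=Qe^{-\tau R_1}v,\qquad(P'v)(\tau)=Q'e^{-\tau R_2}v.$$

Duhamel's formula gives

$$Q(e^{-\tau R_i}-e^{-\tau R_0})v=\int_0^\tau Qe^{-(\tau-\rho)R_0}(R_0-R_i)e^{-\rho R_i}v\,d\rho .$$

For fixed $\rho$, the integrand, as a function of $\tau\ge\rho$, is a translate of $\hat Q(R_0-R_i)e^{-\rho R_i}v$. By Minkowski's inequality, (20) and (21), the left side has norm at most $192m^2\gamma\|v\|$ in $\mathcal H$. Also $\|Q'-Q\|\le2\sqrt m\,\gamma$, so $(Q'-Q)e^{-\tau R_2}v$ has norm at most $20m\gamma\|v\|$. Therefore

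$$\|P-\hat Q\|\le192m^2\gamma<\tfrac12,\qquad\|P'-P\|\le404m^2\gamma<\eta/4 .$$

In particular, $P^+=(P^*P)^{-1}P^*$ has norm at most 2. Put $F=P'-P$ and

$$X=FP^++(FP^+)^*(I-PP^+).$$

The operator $X$ is self-adjoint, because $F^*P=I-P^*P$ is symmetric. It satisfies $XP=F$ and $\|X\|\le4\|F\|\le\eta$. Thus $\mathcal A=G^{1/2}(I+X)G^{1/2}$ is self-adjoint and

$$\mathcal A\hat ZC=\hat ZB.\tag{22}$$

For real $\lambda\notin\Sigma_\eta(G)$, every eigenvalue of $I-\lambda G^{-1}$ has modulus greater than $\eta$. Then $\mathcal A-\lambda I=G^{1/2}(I-\lambda G^{-1}+X)G^{1/2}$ is invertible. Hence the spectrum of $\mathcal A$ lies in $\Sigma_\eta(G)$.

**Part 4: conclusion.** By (22), $\mathcal A$ maps $\hat ZE_k$ into $\hat Z(E_{k+1}\cap\zeta^\perp)$ for $k<m$. Put $\hat g=\sqrt{\pi_0}\,\hat Ze_0$, which has norm $\|g_0\|$. Then $\mathcal A^j\hat g\in\hat Z\zeta^\perp$ for $1\le j\le m$. So $p(\mathcal A)\hat g=\hat Zv$ for some $v$ with $\zeta^Tv=1$. By the Cauchy–Schwarz inequality,

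$$\frac{\min_k\pi_k}{m+1}\le\frac1{\|\zeta\|^2}\le\|v\|^2\le\|g_0\|^2\max_{\Sigma_\eta(G)}p^2 .$$

Since $\|g_k\|^2\le2\pi_k$ and $2(m+1)\le4m$, (17) follows. ■

We next construct a suitable polynomial. Its product form is the one underlying the step lengths of [9].

**Lemma 3.** *Let $0<b_1\le\dots\le b_\nu\le e^Lb_1$ and $\ell,w>0$. There is a polynomial $p$ with $p(0)=1$ and $|p|\le1/2$ on $\bigcup_j[(1-e^{-\ell})b_j,b_j]$, such that*

$$\deg p\le w(1+\ell)\Big(1+\frac1{w\ell}\Big)^{\nu}e^{wL}.\tag{23}$$

*Proof:* Define successively

$$a_j=1+\ell+\sum_{i<j}N_i\ln(b_j/b_i),\qquad N_j=\lfloor a_j/\ell\rfloor,$$

and let $p(\lambda)=\prod_i(1-\lambda/b_i)^{N_i}$. On the $j$-th interval, $|1-\lambda/b_i|$ is at most $b_j/b_i$ for $i<j$, at most $e^{-\ell}$ for $i=j$, and at most 1 for $i>j$. So $|p|\le\exp(a_j-1-\ell-\ell N_j)\le e^{-1}$ there.

Let $T_j=N_1+\dots+N_j$ and $T_0=0$. Since $N_j\le a_j/\ell$ and $a_{j+1}=a_j+T_j\ln(b_{j+1}/b_j)$,

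$$T_j+wa_j\le\Big(1+\frac1{w\ell}\Big)(T_{j-1}+wa_j),\qquad T_j+wa_{j+1}\le\Big(\frac{b_{j+1}}{b_j}\Big)^w(T_j+wa_j).$$

Chaining these inequalities from $T_0+wa_1=w(1+\ell)$ gives (23). ■

### C. Complexity under the Exact and the Strong Wolfe Line Search

**Assumption 2.** *The set $\Omega$ is compact and convex, and $f$ is three times continuously differentiable near $\Omega$. On $\Omega$, the Hessian is positive definite and (9) holds with $M>0$.*

By compactness, the other conditions imply that some $M$ exists. Let $\kappa$ be the largest condition number of $H(x)$ on $\Omega$. Let $\nu$ be the least integer such that, at each $x\in\Omega$, the spectrum of $H(x)$ is covered by $\nu$ intervals of the form $[a,2a]$. The intervals may depend on $x$, and always $\nu\le n$.

Replacing $f$ by $M^2f$ does not affect the iterates, so we take $M=1$ in the proofs. If $x,y\in\Omega$ and $r=\|y-x\|_{H(x)}<1$, then

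$$(1-r)^2H(x)\preceq H(y)\preceq(1-r)^{-2}H(x).\tag{24}$$

This is [10, Theorem 2.1.1]. Its proof integrates (9) along the segment from $x$ to $y$, which lies in $\Omega$. Write $\lambda(x)=\|g(x)\|_{H(x)^{-1}}$ for the Newton decrement.

**Lemma 4.** *Suppose that Assumption 2 holds with $M=1$.*

*(a) If $x\in\Omega$ and $\lambda(x)\le1/32$, then $\lambda(x)^2/128\le f(x)-f^*\le2\lambda(x)^2$.*

*(b) Let $r=\|s_k\|_{H(x_k)}$ for a step of Algorithm 1. Under either line search, $f$ decreases by at least $r^2/16$ if $r\le1/2$, and by at least $\delta/32$ otherwise.*

*Proof:* (a) For $y\in\Omega$ with $r=\|y-x\|_{H(x)}\le1/2$, (24) gives $f(y)\ge f(x)-\lambda(x)r+r^2/8$. The right side exceeds $f(x)$ at $r=1/2$. By convexity, the minimizer $x^*$ has $r<1/2$, and the upper bound follows. For $y=x^*$, (24) also gives $\lambda(x)\le4r$ and $f(x)-f^*\ge r^2/8$. These prove the lower bound.

(b) The function $\psi(t)=f(x_k+ts_k)$ is convex on $[0,1]$, and $r^2/4\le\psi''(t)\le4r^2$ there whenever $tr\le1/2$. There are two cases.

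- Case 1: $r\le1/2$. Then $(1-\sigma)|\psi'(0)|\le\psi'(1)-\psi'(0)\le4r^2$, so $|\psi'(1)|\le r^2/16$ by (6) and (13). Hence $\psi(0)-\psi(1)\ge-\psi'(1)+r^2/8\ge r^2/16$.
- Case 2: $r>1/2$. Put $t=1/(2r)$. Under the exact line search, $\psi'(t)\le0$, so $\psi(0)-\psi(1)\ge\psi(0)-\psi(t)\ge r^2t^2/8=1/32$. Under the strong Wolfe line search, $2|\psi'(0)|\ge\psi'(1)-\psi'(0)\ge r^2t/4\ge1/16$, and (5) gives the claim. ■

The next theorem gives a cycle the same two alternatives as a Newton step.

**Theorem 3.** *Suppose that Assumption 2 holds with $M=1$. Let $0<\eta\le1/3$ and $D\ge1$. Suppose that for each $x\in\Omega$ there is a polynomial $p$ of degree at most $D$ with $p(0)=1$ and $|p|\le1/2$ on $\Sigma_\eta(H(x))$. Let*

$$m\ge\max\{1/\eta,\ 2D\log_2(2^{13}D\kappa)\}.\tag{25}$$

*Under either line search, a cycle of length $m$ decreases $f$ by at least $10^{-10}\eta^2m^{-5}$, or it multiplies $f-f^*$ by at most $2^{-m/D}$.*

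*Proof:* If a gradient vanishes, the minimizer has been reached. Otherwise let $r_k=\|s_k\|_{H(x_k)}$, $\gamma=\eta/(2000m^2)$ and $\rho=\gamma/4$.

Suppose first that $\sum_{k<m}r_k>\rho$. Then $\sum r_k^2>\rho^2/m$. By Lemma 4(b), the decrease is at least

$$\min\{\delta/32,\ \rho^2/(16m)\}\ge10^{-10}\eta^2m^{-5}.$$

Now suppose that $\sum_{k<m}r_k\le\rho$, and let $G$ be the Hessian at the first point of the cycle. Applying (24) step by step gives $(1-\rho)^2G\preceq H\preceq(1-\rho)^{-2}G$ along the whole polygonal path. Integrating $H$ along each step proves (16). By Lemma 1, (13) and $\eta\ge1/m$, we also have $|\theta_k|\le2\sigma\le\gamma$.

Apply Lemma 2 to $p^{\lfloor m/D\rfloor}$. Changing norms costs a factor $\sqrt\kappa$, so for some $k\le m$,

$$\|g_k\|_{G^{-1}}\le\omega\lambda(x_0),\qquad\omega=4\sqrt{m\kappa}\;2^{-m/D}.$$

By (25), $2^{m/(2D)}$ is at least $2^{13}D\kappa$ and at least $m/D$. Hence $2^{m/D}\ge2^{13}m\kappa$ and $\omega^2\le2^{-9}2^{-m/D}$.

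By (16), $\|g_k-g_0\|_{G^{-1}}\le2\rho$. So $\lambda(x_0)\le\omega\lambda(x_0)+2\rho$, which gives $\lambda(x_0)\le4\rho<1/32$. Also $\lambda(x_k)^2\le2\omega^2\lambda(x_0)^2$. Lemma 4(a) now gives

$$f(x_m)-f^*\le f(x_k)-f^*\le4\omega^2\lambda(x_0)^2\le2^9\omega^2(f(x_0)-f^*).$$

This is the second alternative. ■

We can now prove the main result.

**Theorem 4.** *Suppose that Assumption 2 holds. Let $0<\varepsilon<1$, $L=\ln(4\kappa)$ and $\Delta=M^2(f(x_0)-f^*)$. Under either line search, Algorithm 1 reaches*

$$f(x_k)-f^*\le\varepsilon\,(f(x_0)-f^*)\tag{26}$$

*within $2N\log_2N$ iterations, where $N$ may be taken to be either of*

$$N=C_\nu\left[(1+\Delta)L^{6\nu}+L^{\nu-1}\ln(1/\varepsilon)\right],\tag{27}$$

$$N=\exp\!\big(C(nL)^{1/3}\big)\left[1+\Delta+\ln(1/\varepsilon)\right].\tag{28}$$

*Here $C_\nu$ depends only on $\nu$, and $C$ is an absolute constant.*

*Proof:* Take $\eta$ and $D$ as in Theorem 3, and let $m$ be the least power of two satisfying (25). No step increases $f$. So the first alternative of Theorem 3 occurs at most $10^{10}\eta^{-2}m^5\Delta$ times, and (26) holds after

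$$q=\lfloor10^{10}\eta^{-2}m^5\Delta\rfloor+\lceil(D/m)\log_2(1/\varepsilon)\rceil$$

cycles of length $m$. Thus

$$qm\le10^{10}\eta^{-2}m^6\Delta+m+D\log_2(1/\varepsilon).\tag{29}$$

By (12), there are $q$ such cycles among the first $J=qm/2$. These $J$ cycles have at most $\log_2(2J)$ different lengths, and each length accounts for at most $4J$ iterations. The total is at most $2qm\log_2(qm)$. It remains to choose $\eta$ and $D$.

For (27), take $\eta=1/3$. The set $\Sigma_\eta(H(x))$ is covered by at most $\nu$ intervals $[b/4,b]$ whose right endpoints differ by a factor of at most $2\kappa$. Lemma 3 with $\ell=\ln(4/3)$ and $w=1/L$ allows $D=20(5L)^{\nu-1}$. Then $m=O(L^\nu)$, with a constant depending only on $\nu$, and (29) gives (27).

For (28), take $\ell=(nL)^{1/3}$ and $\eta=e^{-\ell}/2$. Apply Lemma 3 to the $n$ numbers $b_i=(1+\eta)\lambda_i$, with $w=\ell/L$. Its intervals cover $\Sigma_\eta(H(x))$. Since $wL=n/(w\ell)=\ell$, the degree is at most $\ell(1+\ell)e^{2\ell}$, so we may take $D=e^{4\ell}$. As $L\le\ell^3$, we have $m=e^{O(\ell)}$, and (29) gives (28). ■

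Bound (27) does not involve the dimension, and it implies (10). The power $\nu-1$ in its last term is the one that appears in both the upper and the lower bounds of [9] for sums of noninteracting functions. For fixed $\Delta$ and $\varepsilon$, bound (28) is $\kappa^{o(1)}$ whenever $n=o(\log^2\kappa)$.

**Corollary 1.** *Fix $\varepsilon\in(0,1)$, and fix a function $\varphi$ on $\mathbb R^n$ and a starting point $X_0$ satisfying Assumption 2. For every invertible matrix $A$, Algorithm 1 applied to $f(x)=\varphi(Ax)$ from $A^{-1}X_0$ reaches (26) in $O(\ln^{6n+1}(2\operatorname{cond}A))$ iterations. The constant does not depend on $A$.*

*Proof:* The numbers $M$ and $\Delta$ do not depend on $A$, while $\kappa$ grows by a factor of at most $(\operatorname{cond}A)^2$. Apply (27) with $\nu\le n$. ■

## IV. Lower Bounds on a Test Function

The classical rule restarts every $n$ or $n+1$ steps. We show that no fixed period $m\ge3$ gives Corollary 1, and that some dependence on $\kappa$ remains even with longer cycles. The test function is

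$$\varphi(X)=\tfrac12(X_1-X_2^2)^2+\tfrac12X_2^2+\tfrac12X_3^2 .$$

For an integer $m\ge3$ and a small $a>0$, put

$$K=a^{-8m},\qquad\mu=10^4a^2,\qquad A=\operatorname{diag}(K,1,\sqrt\mu),\qquad f(x)=\varphi(Ax),\tag{30}$$

and start at $Ax_0=(a^2+a^3,\ a,\ 10^{-2})$.

For small $a$ we have $f(x_0)\le10^{-4}$. The set $\{\varphi\le10^{-4}\}$ lies in the ball of radius $1/10$, where $\frac12I\preceq\nabla^2\varphi\preceq\frac32I$. So Assumption 2 holds, $f^*=0$, and $\Delta$ is bounded by an absolute constant. Also, $\kappa$ is within a factor 3 of $K^2/\mu$. In particular, $\kappa\le a^{-16m-2}$, and $\kappa\to\infty$ as $a\to0$.

**Theorem 5.** *There are absolute constants $c_0,a_0>0$ with the following property. Let $a\le a_0$, and apply the restarted FR method with the exact line search to (30).*

*(a) If all cycle lengths lie between 3 and $m$, then reaching $f\le f(x_0)/10$ takes at least $c_0a^{-2}\ge c_0\kappa^{1/(8m+1)}$ iterations.*

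*(b) If $m=\lceil a^{-2}\rceil$ in (30), then for any cycle lengths of at least 3 it takes at least $c_0\ln\kappa/\ln\ln\kappa$ iterations.*

*Proof:* The constants in $O(\cdot)$ and $\asymp$ are absolute. Let $z=(z_1,z_2)$ be the last two coordinates of $x$, let $J=\operatorname{diag}(1,\mu)$, and let $r=X_1-X_2^2$ with $X=Ax$. Then

$$f=\tfrac12r^2+\tfrac12z^TJz,\qquad g=(Kr,h),\qquad h=Jz-(2rz_1,0).$$

Iteration indices of vectors in $\mathbb R^2$ are written as superscripts. We show that a whole cycle acts like one steepest descent step on $\frac12z^TJz$. Suppose that a cycle starts with $p=Jz^0$ and

$$a/2\le|p_1|,|p_2|\le2a,\qquad a^{3m}\le|r_0|\le a^3.\tag{31}$$

This holds initially, with $p=(a,a)$. Put $v=-p/\|p\|^2$ and $c=v^TJv\asymp a^{-2}$. By Lemma 1, $u_k=-\sum_{j\le k}g_j/\|g_j\|^2$ and $g_k^Tu_k=-1$. Write $u_k=(b_k/K,v^k)$.

Along the ray $x_k+tu_k$,

$$r(t)=r_k+\rho_kt-(v_1^k)^2t^2,\qquad\rho_k=b_k-2z_1^kv_1^k.$$

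The exact step $t_k$ is the first zero of the derivative of $\psi_k(t)=f(x_k+tu_k)$, because $f$ is strictly convex on the convex set $\Omega$.

**Step 0.** Put $\xi=(Kr_0)^{-2}\le a^{10m}$. Then $\|g_0\|^2=K^2r_0^2(1+O(\xi))$. Since $H\succeq\frac12A^2$ on $\Omega$, we have $\alpha_0=O(K^{-2})$, and so $z^1=z^0+O(a\xi)$.

The condition $g_1^Tg_0=0$ reads $K^2r_0r_1=-(h^0)^Th^1$, where $h^0,h^1=O(a)$. Hence

$$r_1=O(a^2\xi|r_0|),\qquad h^1=p+O(a\xi),\qquad\|g_1\|^2=\|p\|^2(1+O(\xi)).$$

It follows that $v^1=v+O(\xi/a)$. Since $h^0=p-(2r_0p_1,0)$, we also get

$$b_1=\frac1{r_0}\Big(-1+\frac{(h^0)^Tp}{\|p\|^2}+O(\xi)\Big)=2p_1v_1+O(a^{7m}).$$

Thus $r_1$ and $\rho_1$ are $O(a^{20})$.

For $k\ge1$, let $T_k=t_1+\dots+t_{k-1}$ and $w_k=-1+cT_k$. Suppose that $T_k+t=O(a^2)$ and that $|r_j|\ge a^{3m}$ for $2\le j\le k$. Each such $j$ changes $v^j$ by $\|h^j\|/\|g_j\|^2=O(a^{10m})$. So $v^k=v+O(a^{20})$, and

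$$z^k+tv^k=z^0+(T_k+t)v+O(a^{22}),\tag{32}$$

$$\psi_k'(t)=r(t)r'(t)+w_k+ct+O(a^{20}).\tag{33}$$

We verify the two suppositions inductively.

**Step 1.** For $t\le2/c$, (33) becomes $\psi_1'(t)=-1+ct+2v_1^4t^3+O(a^{20})$. Therefore

$$ct_1=1+O(a^2),\qquad r_2=-v_1^2t_1^2+O(a^{20}),\qquad w_2=-2v_1^4t_1^3+O(a^{20}).$$

So $|r_2|\asymp a^2$. With $W=cr_2^2\asymp a^2$, we obtain $w_2=-2W(1+O(a^2))$.

**Steps $k\ge2$.** Suppose that $|w_k|\le3W$ and $a^{3m}\le|r_k|\le|r_2|$. From $\psi_k'(0)=-1$ and (33), $r_k\rho_k=-1+O(a^2)$. For $t\le2r_k^2$, it follows that

$$r'(t)=-\frac{1+O(a^2)}{r_k},\qquad\psi_k'(t)=-1+\frac t{r_k^2}+O(a^2).$$

Hence $t_k=r_k^2(1+O(a^2))$. The definition of $w_{k+1}$, and (33) at $t=t_k$, give

$$w_{k+1}=w_k+cr_k^2(1+O(a^2)),\qquad\frac{r_{k+1}}{r_k}=\big(w_{k+1}+O(a^{20})\big)(1+O(a^2)).\tag{34}$$

In particular, $w_3=-W(1+O(a^2))$. We claim that, for small $a$ and throughout the cycle,

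$$-2W\le w_{k+1}\le-W/2,\qquad a^3\le|r_{k+1}/r_k|\le a^{3/2}\qquad(k\ge2).$$

Indeed, the earlier ratio bounds give $\sum_{j=3}^kcr_j^2=O(a^3)W$, which proves the bound on $w_{k+1}$. Then (34) gives $|r_{k+1}/r_k|\asymp a^2$, which proves the next ratio bound.

Consequently $|r_k|\ge a^{3(k-1)}\ge a^{3m}$ and $T_k=(1+w_k)/c=O(a^2)$ for $2\le k\le m$. This verifies the suppositions. Since $|r_k|\le a^3$ for $k\ge3$, the condition on $r$ in (31) holds again at the end of the cycle.

**Successive cycles.** At the end of the cycle, $T_k=c^{-1}(1+O(a^2))$, where $c=p_1^2\|p\|^{-4}(1+O(a^2))$. By (32), the next value of $p$ is

$$p_1^+=-\frac{p_2^2}{p_1}(1+O(a^2)),\qquad p_2^+=p_2(1+O(a^2)).$$

The quantities $\big|\ln|p_2/a|\big|$ and $\big|\ln|p_1/p_2|\big|$ start at zero and grow by $O(a^2)$ per cycle. So (31) persists for at least $c_0a^{-2}$ cycles. Up to that time,

$$f\ge\frac{(a/2)^2}{2\mu}>10^{-5}\ge\frac{f(x_0)}{10}.$$

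This proves (a).

For (b), shorten every cycle longer than $m$ to length $m$. This does not change the first $m$ iterations. By (a), at least $\min\{m,c_0a^{-2}\}\asymp m$ iterations are needed. Since $\ln\kappa\asymp m\ln m$, the claim follows after decreasing $c_0$. ■

## V. Conclusion

For self-concordant functions satisfying Assumption 2, in fixed dimension or with a bounded number of spectral scales, bad scaling costs a restarted conjugate gradient method only a polylogarithmic factor. This holds for the Fletcher–Reeves method under the exact line search, and for the coefficient (11) under the strong Wolfe line search with parameters (13). Long cycles are essential: under the exact line search in three variables, the classical restart period can require a power of $\kappa$ iterations.

The bounds count line searches, their constants are large, and we make no claim about practical performance. The exact power of $\log\kappa$ in dimension $n$ remains open, as does the case of a fixed Wolfe parameter $\sigma$.
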